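# THE EVALUATION COMPLEXITY OF THE EXTENDED POLL IN HIGH-DIMENSIONAL MIXED VARIABLE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Direct search methods for mixed variable problems escape poor local solutions through the extended poll, which starts a descent from each discrete neighbor whose value is within a trigger $\xi$ of the incumbent. We determine the worst-case cost of reaching a point at which these descents fail. The problems have $n$ continuous variables, $L$-Lipschitz gradients, an initial gap $\Gamma\ge\xi$, and a connected graph of categories with maximum degree $m$. Neighbors share their continuous variables. For a small gradient tolerance $\varepsilon$, and for $n$ at least of order $\varepsilon^{-4}\log(1/\varepsilon)$, the optimal number of exact function evaluations is of order $mnL^2\Gamma\xi/\varepsilon^4$, with or without randomization. The usual factor $\varepsilon^{-2}$ is therefore squared, even with a single binary variable. The lower bound also applies to algorithms that only try to match the objective value of the extended poll. If the stationary points found in neighboring categories need not be joined to the neighbors by a descent, the cost falls to $O(nNL\Gamma/\varepsilon^2)$ for $N$ categories. Both upper bounds allow nonlinear constraints, treated by an exact penalty function.

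**Key words:** *mixed variable programming, categorical variables, extended poll, derivative-free optimization, evaluation complexity, lower bounds*

**Mathematics Subject Classification:** *90C56, 90C60, 90C30, 65K05*

## 1 Introduction

We give matching upper and lower bounds, in high dimension, on the cost of the optimality test used by pattern search methods for mixed variable programming (MVP). The lower bounds hold for all algorithms, and hence for every search step and every surrogate built from evaluations.

An MVP problem has continuous variables $x$ and a categorical variable $v$, which ranges over a finite set $\mathcal V$ and cannot be relaxed. Several categorical variables are regarded as one. We consider

$$\min_{x\in\mathbb R^n,\ v\in\mathcal V} f_v(x)\quad\text{s.t.}\quad g_v(x)\le0, \tag{1.1}$$

where the vector of constraints $g_v$ may be absent. The user supplies a connected undirected graph $G$ on $\mathcal V$, with $N\ge2$ vertices and maximum degree $m$. The discrete neighbors of $(x,v)$ are the points $(x,w)$ with $w$ adjacent to $v$.

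Audet and Dennis [4] introduced pattern search for such problems under bound constraints, together with the EXTENDED POLL step. A neighbor may look worse than the incumbent only because its continuous variables have not been tuned. A descent is therefore run from every neighbor that is worse by less than a trigger $\xi>0$. Lucidi, Piccialli and Sciandrone [16] allow a general local search in this role. Abramson, Audet and Dennis [2] treat nonlinear constraints with a filter and prove limit theorems for the incumbent, its neighbors, and the endpoints of the descents. The step is retained in the mesh adaptive methods of [1] and [5].

It is observed in [2] that a larger trigger tends to buy a better solution with more evaluations. That paper, which is our starting point, does not quantify the price. One might hope that much of it is avoidable, since successive extended polls keep returning to the same few functions.

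For one unconstrained function with $L$-Lipschitz gradient and initial gap $\Gamma$, the cost of making the gradient smaller than $\varepsilon$ is governed by $L\Gamma/\varepsilon^2$. Vicente [18] obtains the order $\varepsilon^{-2}$ for direct search. Carmon, Duchi, Hinder and Sidford [9] show that it is optimal in high dimension even when gradients are available. Function values cost a further factor $n$; see Peng, Tang and Jia [17] and the references there.

Local search on a graph alone is studied by Aldous [3] and by Brânzei, Choo and Recker [8], among others. Basu, Jiang, Kerger and Molinaro [7] and Kerger [14] give lower bounds for the global solution of convex mixed-integer problems. Closer in spirit to the extended poll, Kötzing and Sander [15] analyze, on specific benchmarks, an evolutionary algorithm that tunes the continuous variables of each discrete proposal. We know of no earlier lower bound for the test performed by the extended poll.

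The present paper expresses its cost through the two ratios

$$T=\frac{L\Gamma}{\varepsilon^2},\qquad K=\frac{L\xi}{\varepsilon^2},\qquad\text{where we assume } 1\le K\le T .$$

A point that passes the test can be found with $O((N+mnK)T)$ evaluations. Our main result is that $cmnKT$ evaluations are necessary on every graph, provided $K\ge C\sqrt T$ and $n\ge CT^2\log(mT)$. For a fixed trigger, as required in [2], the first condition holds for all small $\varepsilon$. Thus an extended poll can be forced to solve a new hard problem in each neighboring category after every decrease of order $\varepsilon^2/L$.

We also identify the source of this cost. The limit theorems of [2] concern the values and the stationarity of certain points, and do not record the descent that joins them. We show that this weaker information costs $O(nNT)$ evaluations. Under the same two conditions, the factor $N$ cannot be avoided on certain graphs when $\xi$ is comparable to $\Gamma$.

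The rest of the paper is organized as follows. Section 2 defines the optimality tests. Section 3 describes an algorithm, and Section 4 constructs the hard problems. The bounds are proved in Section 5.

**Notation.** Norms are Euclidean, and $t_+=\max\{t,0\}$ is applied componentwise. The letters $c$ and $C$ denote positive absolute constants, respectively small and large, whose values may change between occurrences. Distance in $G$ is written $\operatorname{dist}_G$.

## 2 Approximate Local Optimality for Mixed Variables

Fix a penalty parameter $\sigma>0$ and let $\phi_v=f_v+\sigma\|(g_v)_+\|$. We make the following assumptions.

**A1:** The gradients $\nabla f_v$ and the Jacobians $g_v'$ are Lipschitz on $\mathbb R^n$, with constants $L_f$ and $L_g$ satisfying $L_f+\sigma L_g\le L$.

**A2:** For all $v,w\in\mathcal V$ and $x\in\mathbb R^n$, we have $\phi_v(0)-\phi_w(x)\le\Gamma$.

At $(x,v)$, define a convex model and a criticality measure by

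$$M(s)=f_v(x)+\nabla f_v(x)^Ts+\sigma\|(g_v(x)+g_v'(x)s)_+\|,$$

$$\chi_v(x)=\Big(2L\max_s\big\{M(0)-M(s)-\tfrac L2\|s\|^2\big\}\Big)^{1/2}. \tag{2.1}$$

By A1, $|\phi_v(x+s)-M(s)|\le\frac L2\|s\|^2$. Without constraints, $\phi_v=f_v$ and $\chi_v=\|\nabla f_v\|$. All our lower bounds are proved in that case.

**Definition 2.1.** Suppose that $\chi_v(x)\le\varepsilon$ and that $\phi_v(x)\le\phi_w(x)$ for every $w$ adjacent to $v$. Such a $w$ is *triggered* if $\phi_w(x)<\phi_v(x)+\xi$. A *match* for $w$ is a point $z$ with

$$\chi_w(z)\le\varepsilon\qquad\text{and}\qquad\phi_v(x)\le\phi_w(z)\le\phi_w(x).$$

A match is an *endpoint* if it is joined to $x$ by a continuous path on which $\phi_w\le\phi_w(x)+\varepsilon^2/L$. We call $(x,v)$ a *matched point* if every triggered neighbor has a match, and an *extended poll point* if every triggered neighbor has an endpoint.

The definition does not prescribe a method of descent. It asks only that one unsuccessful descent exist for each triggered neighbor, which makes a lower bound stronger.

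Pattern search produces such points. Consider an unsuccessful iteration of the method of [4] or [2] on an unconstrained problem, with the $2n$ coordinate directions and mesh size $\Delta\le2\varepsilon/(L\sqrt n)$. Polling fails at the incumbent and at the last center of each extended poll. At these points every partial derivative is at most $L\Delta/2$ in absolute value, so the gradient has norm at most $\varepsilon$. Between consecutive centers, the function exceeds the larger end value by at most $L\Delta^2/8\le\varepsilon^2/L$. The incumbent is therefore an extended poll point.

An *evaluation* at $(x,v)$ returns $f_v(x)$ and $g_v(x)$ exactly. An algorithm knows $G$ and all the parameters. It may choose its evaluations adaptively and at random, and it returns a pair $(x,v)$. It need not exhibit any matches or paths.

## 3 An Extended Poll Algorithm

Under simple decrease, an extended poll may be long and yet improve the incumbent by an arbitrarily small amount. We prevent this by approaching the incumbent value with short steps and crossing it with a long one. The long step is the usual one for composite functions [10], computed from finite differences.

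### 3.1 Full and Damped Steps

Let $\tilde M$ be the model obtained by replacing derivatives with forward differences of step $\varepsilon/(50L\sqrt n)$. It costs $n+1$ evaluations and satisfies $|\tilde M(s)-M(s)|\le\eta\|s\|$ with $\eta=\varepsilon/100$. Let $\tilde\chi_v(x)$ be given by (2.1) with $\tilde M$ in place of $M$, and let $\tilde s$ be the maximizer. Put $\gamma=\varepsilon^2/(24L)$.

**Lemma 3.1.** Under Assumption A1, $\chi\le\tilde\chi+\varepsilon/50$. If $\tilde\chi>\varepsilon/2$, then the following hold.

1. We have $\phi(x+t\tilde s)\le\phi(x)$ for all $t\in[0,1]$.
2. The *full step* $\tilde s$ decreases $\phi$ by at least $\tilde\chi^2/(3L)\ge2\gamma$.
3. There is $t\in(0,1)$ with $\tilde M(0)-\tilde M(t\tilde s)=\gamma/2$. The *damped step* $t\tilde s$ decreases $\phi$ by an amount in $[\gamma/5,\gamma]$.

*Proof.* By strong concavity, the maximizer in (2.1) has norm at most $\chi/L$, and likewise $\|\tilde s\|\le\tilde\chi/L$. Inserting the former in the problem that defines $\tilde\chi$ gives $\tilde\chi^2\ge\chi^2-2\eta\chi$. Hence $\chi\le\tilde\chi+2\eta$.

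Now let $\tilde\chi>\varepsilon/2$, and put

$$D=\tilde M(0)-\tilde M(\tilde s)=\frac{\tilde\chi^2}{2L}+\frac L2\|\tilde s\|^2 .$$

Then $L\|\tilde s\|^2\le D$ and $\eta\|\tilde s\|\le\tilde\chi^2/(50L)\le D/25$. For $t\in[0,1]$ it follows that

$$|\phi(x+t\tilde s)-\tilde M(t\tilde s)|\le\tfrac L2t^2\|\tilde s\|^2+\eta t\|\tilde s\|\le0.54\,tD .$$

Convexity gives $\tilde M(0)-\tilde M(t\tilde s)\ge tD$, which proves part 1. For $t=1$, the decrease is at least $(\frac12-\frac1{50})\tilde\chi^2/L$, which proves part 2. In part 3, $t$ exists because $D>\gamma/2$. It satisfies $tD\le\gamma/2$, so the decrease differs from $\gamma/2$ by at most $0.27\gamma$. $\square$

### 3.2 Description of the Algorithm

The algorithm starts at $x=0$ in any category. When a point is *accepted*, it becomes the incumbent $(x,v)$ and a new iteration begins at Step 1.

1. DISCRETE POLL. While some $w$ adjacent to $v$ has $\phi_w(x)<\phi_v(x)$, replace $v$ by $w$. Then set $\lambda=\phi_v(x)$.
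2. POLL. For $w=v$ and each $w$ adjacent to $v$, compute $\tilde\chi_w(x)$. If it exceeds $\varepsilon/2$, try the full step from $(x,w)$, and accept the result if its value is at most $\lambda-\gamma$.
3. EXTENDED POLL. For each adjacent $w$ with $\phi_w(x)<\lambda+\xi$, set $z=x$. While $\tilde\chi_w(z)>\varepsilon/2$, take a damped step from $z$ if $\phi_w(z)>\lambda+\gamma$, and a full step otherwise. Store the final point as $z_w$, and accept $(z_w,w)$ if $\phi_w(z_w)<\lambda$.
4. If nothing was accepted, return $(x,v)$.

In the variant *with memory*, Step 3 skips $w$ whenever a stored point $z_w$ exists and satisfies $\phi_w(z_w)\le\phi_w(x)$.

## 4 Construction of the Hard Problems

The hard problems consist of rounds. A round begins at a local minimizer of one category, whose neighbors are higher by an amount of order $\xi$. Each neighbor offers a long descent along hidden directions, and only one descent ends below the incumbent. It gains an amount of order $\varepsilon^2/L$. A second change of category then leads to the start of the next round. The height $\xi$ is thus recovered in every round, while very little of the gap $\Gamma$ is spent.

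Chains of random hidden directions are a standard tool [9]. So are hidden paths surrounded by a landscape that leads back to the start; see [3, 8, 13]. The main difficulty here is to combine many rounds in as few as two smooth functions without creating any other solution.

Throughout this section, $\varepsilon_0=1/400$.

### 4.1 Locks

For $\ell\ge2$, let

$$\tau_\ell(t)=\begin{cases}0,&t\le0,\\ t+\min\{t,1,\ell-t\},&0\le t\le\ell,\\ \ell,&t\ge\ell,\end{cases}\qquad I_\ell(t)=\int_0^t\tau_\ell .$$

The function $\tau_\ell$ is nondecreasing and 2-Lipschitz, and it equals $\ell$ for $t\ge\ell-1$. Fix a smooth radial function $\omega:\mathbb R^n\to[0,1]$, with profile independent of $n$, such that $\omega=1$ for $\|x\|\le1/4$, $\omega=0$ for $\|x\|\ge1/2$, and $\|\nabla\omega\|\le6$.

Consider *links* $(u_1,\ell_1),\dots,(u_k,\ell_k)$, where the $u_j$ are orthonormal and $\ell_j\ge2$. The *corners* are the points $y=\sum_jy_ju_j$ with $y_j\in\{0,\ell_j\}$. The last corner is $d=\sum_j\ell_ju_j$. For any other corner, let $j(y)$ be the first index with $y_j=0$. Given $a>0$ with $2a\sqrt k\le\varepsilon_0$, the *lock* with these links is

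$$H(x)=\frac12\|x\|^2-\sum_{j=1}^kI_{\ell_j}(u_j^Tx-a)-\frac1{100}\sum_{y\ne d}\omega(x-y)\,u_{j(y)}^T(x-y). \tag{4.1}$$

The lock with no links is $\frac12\|x\|^2$. We write $H^{(j)}$ for the lock formed by the first $j$ links, and $d^{(j)}$ for its last corner.

**Lemma 4.1.** The gradient of $H$ is Lipschitz with an absolute constant, and the following hold.

1. If $\|\nabla H(x)\|\le\varepsilon_0$, then $\|x-d\|\le\varepsilon_0$ and $H(x)=H(d)+\frac12\|x-d\|^2$.
2. We have $H(0)=0$ and $\min H=H(d)=-\sum_j(\ell_j-1-a\ell_j)$.
3. If $u_i^Tx<a$ for all $i>j$ and $\|x-d^{(j)}\|>1/2$, then $H=H^{(j)}$ near $x$.
4. Given $x$ and $u_1,\dots,u_{j-1}$, the value $H^{(j)}(x)$ depends on $u_j$ only through $u_j^Tx$.

*Proof.* The terms of the last sum in (4.1) have disjoint supports, which gives the Lipschitz property. That part of $H$ has gradient of norm at most $4/100$.

Let $F$ be the remaining part of $H$. We have $|t-\tau_\ell(t)|\ge\min\{1,|t|,|t-\ell|\}$. If $a$ were zero, $\|\nabla F(x)\|$ would therefore be at least the smaller of $1$ and the distance from $x$ to the nearest corner. The shift by $a$ changes $\nabla F$ by at most $2a\sqrt k\le\varepsilon_0$. So $\|\nabla H(x)\|\le\varepsilon_0$ puts $x$ within $0.04+2\varepsilon_0<1/4$ of a corner $y$.

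If $y\ne d$, let $j=j(y)$ and $t=u_j^Tx$. Then

$$u_j^T\nabla H(x)=t-2(t-a)_+-\tfrac1{100}\le a-\tfrac1{100}<-\varepsilon_0,$$

a contradiction. Thus $y=d$. Within distance $1/2$ of $d$ we have $\nabla H(x)=x-d$, and part 1 follows.

Since $H$ is coercive, $d$ is its minimizer. The formula $I_\ell(\ell-a)=\frac12\ell^2+\ell-1-a\ell$ gives part 2.

In part 3, the terms $I_{\ell_i}$ with $i>j$ vanish near $x$. So do the terms of corners having some $y_i=\ell_i$ with $i>j$, and the term of $d^{(j)}$ if it is present. What remains is $H^{(j)}$. Part 4 holds because $\|x-y\|^2=\|x\|^2-2\sum_iy_iu_i^Tx+\sum_iy_i^2$. $\square$

### 4.2 Wells

Let $\mu=1/1000$, and let $\kappa>0$ be a sufficiently small absolute constant. The parameters are a real number $r>0$ and positive integers $k,S,p$ such that

$$40r\le k\le\kappa r^2,\qquad S\le\kappa r^2. \tag{4.2}$$

In particular, $r\ge40/\kappa$ is large. Put $\rho=40r$ and $R=r^2$. All locks below use $a=\varepsilon_0/\rho$.

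We need categories $h_0,\dots,h_S$, called *hubs*, and sets $V_1,\dots,V_S$ of $p$ categories each, called *spokes*. Every spoke in $V_s$ is adjacent to $h_{s-1}$ and $h_s$. Two layouts will be used.

- **Layout I.** The graph $G$ is arbitrary. All the $h_s$ are the same vertex of maximum degree, every $V_s$ is its set of neighbors, and $p=m$.
- **Layout II.** All hubs and spokes are distinct, and there are no other vertices or edges. We call this graph $G_{p,S}$. It has $(p+1)S+1$ vertices and maximum degree at most $2p$.

The data of round $s=1,\dots,S$ are an orthonormal frame $(u_{s,w,1},\dots,u_{s,w,k})$ for each $w\in V_s$, a *key spoke* $w_s\in V_s$, and unit vectors $e_{2s-1},e_{2s}$. The frames of the key spokes and the vectors $e_i$ are called the *true vectors*. We require that all true vectors be mutually orthogonal, and that every frame be orthogonal to the true vectors of earlier rounds.

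Let $H_{2s-1}$ be the lock with links $(u_{s,w_s,1},2),\dots,(u_{s,w_s,k},2),(e_{2s-1},\rho)$. Let $H_{2s}$ be the lock with the single link $(e_{2s},\rho)$. Set $P_0=0$, and obtain $P_i$ by adding the last corner of $H_i$ to $P_{i-1}$.

A *well* is one of the following translated locks. Each has an *index*, an *owner*, and a *core*, which is a point or a segment.

- The well $W_0(x)=\frac12\|x\|^2$ has index $0$, owner $h_0$, and core $\{0\}$.
- For $1\le i\le2S$, the well $W_i(x)=H_i(x-P_{i-1})-\min H_i-i$ has index $i$ and core $[P_{i-1},P_{i-1}+\rho e_i]$. Its owner is $w_s$ if $i=2s-1$, and $h_s$ if $i=2s$.
- Each $w\in V_s\setminus\{w_s\}$ owns a *decoy* of index $2s-1$ with core $\{P_{2s-2}\}$. It is the lock with links $(u_{s,w,j},2)$, $1\le j\le k$, with the same translation and additive constant as $W_{2s-1}$.
- In Layout II only, each $v\notin\{h_0\}\cup V_1$ owns the *copy* $W_0+15k+\operatorname{dist}_G(v,h_0)/N$, of index $0$ and with core $\{0\}$.

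By Lemma 4.1, $W_i$ has its minimum $-i$ at $P_i$, and

$$-i\le W_i(P_{i-1})\le-i+2k\qquad(i\ge1). \tag{4.3}$$

The minimizer of a decoy of round $s$ is at distance $2\sqrt k$ from $P_{2s-2}$. Its value is

$$-(2s-1)+\rho-1-a\rho\ \ge\ -(2s-2)+1. \tag{4.4}$$

The next lemma shows that, on the scale $r$, a well behaves like half the squared distance to its core.

**Lemma 4.2.** Let $W$ be a well, let $\pi(x)$ be the projection of $x$ on its core, and let $\delta=\|x-\pi(x)\|$.

1. We have $\|\nabla W(x)-(x-\pi(x))\|\le3\sqrt k\le\mu r$ and $|W(x)-\frac12\delta^2|\le\mu r(r+\delta)$. Hence $W\ge-r^2$ everywhere, $W(x)<3r^2$ if $\delta\le2r$, and $W(x)>101r^2$ if $\delta\ge15r$.
2. If $\delta\le15r$, then $\|x\|<R$.
3. The cores of $W_0,W_2,\dots,W_{2S}$ are pairwise at least $40r$ apart. So are the cores of the wells owned by any one category.
4. If $W$ is owned by a spoke and its core is within $30r$ of the core of some $W_{2s}$, then some point lies within $\mu r$ of both cores.

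*Proof.* The short links contribute at most $2\sqrt k$ to the gradient error. The long link contributes at most $1+2a$, and the corner terms at most $0.04$. This gives the first estimate, so $W-\frac12\delta^2$ is $3\sqrt k$-Lipschitz. At the first point of the core, this function has absolute value at most $2S+16k$. That point is within $\delta+40r$ of $x$, and part 1 follows from (4.2) for small $\kappa$.

Part 2 follows from $\|P_i\|\le41r\sqrt{2S}\le41\sqrt{2\kappa}\,r^2$.

The coordinate $e_i^Tx$ equals $0$ on cores of index less than $i$, and $\rho$ on cores of index greater than $i$. Cores whose indices differ by at least two are therefore at least $40r$ apart. This proves part 3.

In part 4, the indices differ by at most one. If $W$ is a copy, take the origin. If $W$ has index $2s+1$, take $P_{2s}$. If $W$ has index $2s-1$, it is not a decoy, because $e_{2s-1}^TP_{2s-2}=0$. Then $P_{2s-1}$ lies on the core of $W_{2s}$ and within $2\sqrt k$ of the core of $W$. $\square$

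### 4.3 The Objective Function

We combine wells with the smoothed minimum

$$A\sqcap B=\min\{A,B\}-\frac{(r^2-|A-B|)_+^2}{4r^2}.$$

It lies between $\min\{A,B\}-r^2/4$ and $\min\{A,B\}$. It is continuously differentiable, with partial derivatives $\alpha$ and $1-\alpha$. Here $\alpha\in[0,1]$ is a function of $A-B$ with Lipschitz constant $1/(2r^2)$. When $|A-B|\ge r^2$, the value and derivatives are those of the ordinary minimum.

For a hub or spoke $v$, let

$$A_v=\big(\min\{W: W\text{ is owned by }v\}\big)\sqcap100r^2 .$$

For a spoke $w$, define $E_w$ by the same formula, with the minimum taken over $W_0$ and the wells $W_{2s-2},W_{2s}$ for which $w\in V_s$. With $b(x)=\frac12\sqrt{1+\|x\|^2}$ and $\psi(x)=(\|x\|-R)_+^2$, set

$$f_v=\psi+\begin{cases}A_v\sqcap(10r^2+b),&v\text{ a hub},\\ A_v\sqcap(4r^2+\tfrac14E_v),&v\text{ a spoke},\\ 200r^2+\operatorname{dist}_G(v,h_0)/N,&\text{otherwise}.\end{cases} \tag{4.5}$$

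The term $10r^2+b$ leads back to the origin and undercuts the spokes wherever they are high. The term $4r^2+\frac14E_v$ undercuts the hubs on the rims of their wells.

**Lemma 4.3.** The functions (4.5) have the following properties.

1. Their gradients are Lipschitz with an absolute constant $L_0\ge1$, and A2 holds with $\Gamma=202r^2$.
2. The set $\{f_v<2r^2\}$ is the disjoint union of the open sets $\{W<2r^2\}$ over the wells $W$ owned by $v$. On each of these sets, $f_v=W$.
3. If a hub $v$ and a spoke $w$ are adjacent, then $E_w\le A_v$. For every spoke $w$ and every $x$, some adjacent hub $v$ has $A_v(x)\le E_w(x)+\mu r^2$.

*Proof.* By Lemma 4.2, each $A_v$ and $E_w$ is locally either constant or equal to $W\sqcap100r^2$ for a single well with $\|\nabla W\|\le16r$. Hence its gradient has norm at most $16r$. Since the derivatives of $\sqcap$ are $O(r^{-2})$-Lipschitz, the chain rule shows that this gradient has an absolute Lipschitz constant. The same argument then applies to (4.5).

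For a hub or spoke, the second argument of $\sqcap$ in (4.5) is at least $15r^2/4$. Thus $f_v(x)<2r^2$ forces $A_v(x)<9r^2/4$. The latter inequality also holds if $W(x)<2r^2$ for a well owned by $v$. In both cases $\psi(x)=0$ and both smoothed minima are exact. This proves part 2. It follows that $f_v\ge-r^2$, while $f_v(0)\le201r^2$, which gives A2.

Part 3 holds because $\sqcap$ is nondecreasing and 1-Lipschitz in each argument, and every hub owns either $W_0$ or a copy lying between $W_0$ and $W_0+\mu r^2$. $\square$

## 5 Complexity Analysis

We first analyze the algorithm of Section 3. We then show that the problems of Section 4 have solutions only at the end of the last round, and that no algorithm can skip rounds. The lower bounds follow from these two facts.

### 5.1 Upper Bounds

**Theorem 5.1.** Let Assumptions A1–A2 hold, with $1\le K\le T$. The algorithm of Section 3.2 returns an extended poll point after at most $C(N+mnK)T$ evaluations. With memory, it returns a matched point after at most $CnNT$ evaluations. In both cases the output $(x,v)$ satisfies

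$$\chi_w(x)\le\varepsilon+\sqrt{3L(\phi_w(x)-\phi_v(x))}\qquad\text{for $w=v$ and all $w$ adjacent to $v$.} \tag{5.1}$$

*Proof.* By Lemma 3.1, an extended poll that takes only damped steps ends at a value of at least $\lambda$. One that takes $j\ge1$ full steps ends at a value of at most $\lambda+\gamma-2j\gamma\le\lambda-j\gamma$, and is accepted. Every acceptance therefore gains at least $\gamma$. There are at most $24T+1$ iterations, and Step 3 takes at most $24T$ full steps in the whole run.

In one iteration, Step 1 needs at most $N$ evaluations and Step 2 needs $O(mn)$. An extended poll takes at most $5\xi/\gamma=120K$ damped steps, each costing $O(n)$ evaluations. This gives the first bound.

With memory, each extended poll in category $w$ starts below the value at which the previous one ended. The first starts less than $\xi$ above the initial value. The total number of extended poll steps in $w$ is thus at most $5(\Gamma+\xi)/\gamma\le240T$. This gives the second bound.

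Consider the last iteration. Step 2 failed, so for each $w$ in (5.1) either $\tilde\chi_w(x)\le\varepsilon/2$ or $\tilde\chi_w(x)^2/(3L)<\phi_w(x)-\lambda+\gamma$. Lemma 3.1 now gives (5.1), and in particular $\chi_v(x)\le\varepsilon$. Every point computed in Step 3 of this iteration is an endpoint, by the same lemma. A stored point never has a value below that of the incumbent, so it is a match when its category is skipped. $\square$

Inequality (5.1) yields the first-order conditions for a mixed variable local minimizer, including stationarity at tied neighbors. For bound or linear constraints, such conditions were obtained in [4] and [16].

**Corollary 5.2.** Under Assumptions A1–A2, let $(\hat x,v)$ be a limit of outputs of either variant as $\varepsilon\to0$, and suppose that it is feasible. Then $\hat x$ is a KKT point in category $v$. Every feasible neighbor $(\hat x,w)$ satisfies $f_w(\hat x)\ge f_v(\hat x)$, and if equality holds, $\hat x$ is also a KKT point in category $w$.

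*Proof.* The functions $\phi_w$ and $\chi_w$ are continuous, and $\phi_w=f_w$ at feasible points. Passing to the limit gives the inequality between values. By (5.1), it also gives $\chi_w(\hat x)=0$ for $w=v$ and for every tied feasible neighbor. Then $s=0$ minimizes the convex model $M$. At a feasible point, the condition $0\in\partial M(0)$ supplies KKT multipliers. $\square$

### 5.2 Solutions of the Hard Problems

In this subsection the objective is (4.5), with $\varepsilon=\varepsilon_0$ and $L=L_0$. The first result disposes of all saddle points and flat regions.

**Proposition 5.3.** Suppose that $\|\nabla f_v(x)\|\le\varepsilon_0$ and that $f_v(x)\le f_w(x)$ for all $w$ adjacent to $v$. Then $x$ is within $\varepsilon_0$ of the minimizer of a well $W$ owned by $v$, and $f_v(x)=W(x)$.

*Proof.* A category that is neither a hub nor a spoke has a lower neighbor, namely one nearer to $h_0$. For $\|x\|\ge R$, every $f_v-\psi$ is a nondecreasing function of $\|x\|$. Hence $\|\nabla f_v(x)\|\ge2$ when $\|x\|\ge R+1$. So $v$ is a hub or a spoke, $\|x\|<R+1$, and $b(x)\le r^2$.

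Write $f_v(x)-\psi(x)=A\sqcap B$ as in (4.5), with $A=A_v(x)$. Since $v$ is a hub or is adjacent to one, $A\sqcap B\le11r^2$. If $A\le B-r^2$, then $f_v$ has the value and gradient of a well owned by $v$, and Lemma 4.1 gives the conclusion. It remains to exclude $A>B-r^2$.

*Suppose that $v$ is a hub.* If $A\ge B+r^2$, then $\nabla f_v(x)=\nabla b(x)+\nabla\psi(x)$. Since $v$ owns $W_0$ or a copy, $A\le\frac12\|x\|^2+\mu r^2$, and so $\|x\|\ge1$. Then $\|\nabla f_v(x)\|\ge1/4$, a contradiction.

If instead $|A-B|<r^2$, then $9r^2<A<12r^2$ and $A\sqcap B>8r^2$. By Lemma 4.3, an adjacent spoke $w$ has $f_w(x)-\psi(x)\le4r^2+A/4<7r^2$. This is again a contradiction.

*Suppose that $v$ is a spoke*, and let $E=E_v(x)$. The inequality $A>B-r^2$ and part 3 of Lemma 4.3 give

$$\tfrac{11}4r^2+\tfrac14E=B-\tfrac54r^2\le A\sqcap B\le\min\{11r^2,\ E+\mu r^2\}.$$

Thus $3r^2\le E\le33r^2$ and $A>3r^2$. In particular, $E_v$ coincides near $x$ with some $W_{2s}$, and $\psi$ vanishes there. We have

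$$\nabla f_v(x)=\alpha\nabla A_v(x)+\tfrac14(1-\alpha)\nabla W_{2s}(x).$$

If $\alpha>0$, then $A<B+r^2<14r^2$, so $A_v$ also coincides near $x$ with a well.

By Lemma 4.2, the distance from $x$ to the core of each well involved lies in $[2r,15r]$. Moreover, there is a point $P$ within $\mu r$ of all the cores involved, and $\|x-P\|\le56r$. For any $P'$ on a core, the projection inequality gives $(x-\pi(x))^T(x-P')\ge\delta^2$. Each well $W$ involved therefore satisfies

$$\nabla W(x)^T(x-P)\ge4r^2-15\mu r^2-56\mu r^2\ge3r^2 .$$

It follows that $\|\nabla f_v(x)\|\ge\frac34r^2/(56r)>\varepsilon_0$, a contradiction. $\square$

The extended poll rejects every remaining candidate except the last.

**Proposition 5.4.** Let $\xi\ge14k$. Let $(x,v)$ be an extended poll point in Layout I, or a matched point in Layout II. Then $v=h_S$, $\|x-P_{2S}\|\le\varepsilon_0$, and $f_v(x)<-2S+1$.

*Proof.* Let $W$ be the well given by Proposition 5.3. By Lemma 4.2, any well $W'$ and any point $P$ of its core satisfy

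$$W'(x)\le W'(P)+3\sqrt k\,\|x-P\|+\tfrac12\|x-P\|^2. \tag{5.2}$$

Suppose first that $W$ is a copy. If $v=h_1$, then $f_{w_1}(x)=W_1(x)\le3k<f_v(x)$. Otherwise a neighbor nearer to $h_0$ owns a lower copy. Both cases are impossible.

Suppose next that $W$ is a decoy or is $W_i$ with $i<2S$. We choose a well $W'$ owned by an adjacent category $w$ as follows.

- If $W=W_i$, take $W'=W_{i+1}$. Here $\|x-P_i\|\le\varepsilon_0$.
- If $W$ is a decoy of round $s$, take $W'=W_{2s-2}$. Here $\|x-P_{2s-2}\|\le3\sqrt k$.

Let $\theta=\min W'$. In both cases, (4.3), (4.4) and (5.2) give

$$\theta\le0,\qquad\theta\le f_v(x)-1,\qquad f_w(x)=W'(x)\le\theta+14k .$$

So $w$ is triggered, and it has a match $z$. In Layout I we take $z$ to be an endpoint. Since $f_w(z)\le14k<2r^2$, Lemma 4.3 places $z$ in $\{W''<2r^2\}$ for a well $W''$ owned by $w$.

We claim that $W''=W'$. In Layout I, the path from $x$ to $z$ stays in $\{f_w<2r^2\}$, so it cannot pass from one of the disjoint open sets of Lemma 4.3 to another. In Layout II, the only other well that $w$ can own is a copy, whose values exceed $14k$. This proves the claim. Lemma 4.1 now gives $f_w(z)\le\theta+\frac12\varepsilon_0^2<f_v(x)$, so $z$ is not a match.

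Hence $W=W_{2S}$, and the conclusion follows from Lemma 4.1. $\square$

### 5.3 The Information in an Evaluation

We now draw the data at random, one round at a time. Given the earlier rounds, the $p$ frames of round $s$ are independent and uniformly distributed in the orthogonal complement of the earlier true vectors. The key spoke is uniform in $V_s$ and independent of the frames. Finally, $(e_{2s-1},e_{2s})$ is a uniform orthonormal pair orthogonal to all true vectors drawn so far.

We use two standard concentration estimates [6, 11]. If $u$ is uniform on the unit sphere of $\mathbb R^\nu$, $y\ne0$, $t>0$, and $q\le\nu/4$, then

$$\mathbb P(u^Ty\ge t)\le e^{-\nu t^2/(2\|y\|^2)},\qquad\mathbb P\big(u_1^2+\dots+u_q^2\ge\tfrac{15}{16}\big)\le2e^{-c\nu}. \tag{5.3}$$

**Proposition 5.5.** Let $n\ge Cr^4\log(pr)$, $q=\lfloor n/8\rfloor$, and let $S'$ be an integer with $1\le S'\le S$. Suppose that a deterministic algorithm makes at most $Q\le S'pqk/16$ evaluations of the random problem (4.5). With probability greater than $1/3$, all the values it obtains are at least $-2S'+1$.

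*Proof.* Since $n\ge2S(k+2)$, all random vectors are drawn from subspaces of dimension at least $n/2$. After the algorithm stops or has made $Q$ evaluations, let it cycle forever through the categories at $x=0$.

*A simulated run.* We answer its queries in stages $s=1,\dots,S'$. In stage $s$ we use (4.5) with two changes.

- All wells of index at least $2s$ are deleted. An empty family of wells gives $A_v=100r^2$.
- At the $t$-th query of this stage to a spoke $w\in V_s$, its well of index $2s-1$ is truncated to the first $j=\min\{k,\lceil t/q\rceil\}$ links. The translation and additive constant are kept.

For $j\le k$, the $q$ queries to $w$ with $\lceil t/q\rceil=j$ form *block* $(w,j)$. The stage ends when $w_s$ has received $qk$ queries.

By the *continued stage* we mean the run that would result if these rules stayed in force forever. It is determined by the earlier rounds and the frames of round $s$. In particular, it is independent of $w_s$.

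*Length of the stages.* Order the spokes of $V_s$ by the time at which they receive their $(qk)$-th query in the continued stage. With probability at least $1/2$, the key spoke is not among the first $\lfloor p/2\rfloor$. The stage then contains at least $pqk/2$ queries, and we call it long.

The number of long stages is at most $S'$ and has mean at least $S'/2$. It is therefore at least $S'/8$ with probability at least $3/7$. In that event, the first $Q$ queries all belong to stages $1,\dots,S'$.

*Agreement with the true problem.* Put $P=P_{2s-2}$. A query at $x$ in stage $s$ is *good* if it satisfies the following conditions.

- (a) If $\|x\|\le R$, then $e_{2s-1}^Tx<25r$.
- (b) If the query is in block $(w,j)$ and $\|x-P\|\le55r$, then $e_{2s-1}^T(x-P)<a$ and $u_{s,w,i}^T(x-P)<a$ for all $i>j$.
- (c) If the query is in block $(w,j)$, then $\|x-P-2\sum_{i\le j}u_{s,w,i}\|>1/2$.

Near a good query, the simulated and true functions agree. Indeed, the cores of the deleted wells have coordinate $40r$ along $e_{2s-1}$. By (a) and Lemma 4.2, these wells exceed $101r^2$ at $x$ and have no effect.

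For the truncated well there are three cases. If $\|x-P\|>55r$, both the true well and its truncation exceed $101r^2$, since part 1 of Lemma 4.2 applies to the truncation with core $\{P\}$. If $\|x-P\|\le55r$ and the query is in a block, the two agree by part 3 of Lemma 4.1. A query to $w$ after its last block can occur only if $w\ne w_s$, and then the truncation is the whole decoy.

*Probability of a bad query.* We work in the continued stage. Given the earlier rounds, all frames of round $s$, and $w_s$, the queries are fixed and $e_{2s-1}$ is uniform on a sphere. Similarly, condition on the earlier rounds, the other frames, and the first $j$ vectors of the frame of $w$. Then the queries of block $(w,j)$ are fixed, and each $u_{s,w,i}$ with $i>j$ is uniform on a sphere. By (5.3), each inequality in (a) and (b) fails with probability at most $e^{-cn/r^4}$.

For (c), condition on only the first $j-1$ vectors of the frame of $w$, together with the earlier rounds and the other frames. Then $u=u_{s,w,j}$ is uniform on the unit sphere of a subspace $Y$ of dimension at least $n/2$. Let $y_1,\dots,y_q$ be the projections on $Y$ of the vectors $x-P$ in block $(w,j)$. By part 4 of Lemma 4.1, $y_t$ depends on $u$ only through $u^Ty_1,\dots,u^Ty_{t-1}$.

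Orthonormalize the $y_t$ as they arrive, adding a new direction by a fixed rule whenever one is dependent on its predecessors. By rotational invariance, the coordinates of $u$ in the resulting system have the same law as $q$ fixed coordinates of $u$. A failure of (c) gives $\|y_t-2u\|\le1/2$ for some $t$. The sum of the squares of these coordinates is then at least $15/16$. By (5.3), this has probability at most $2e^{-cn}$.

Counting all blocks and the first $Q$ queries of each continued stage, there are at most $4pnr^6$ events to exclude. Their total probability is at most $8pnr^6e^{-cn/r^4}\le1/20$ when $C$ is large.

*Conclusion.* With probability at least $3/7-1/20>1/3$, the first $Q$ simulated queries lie in stages $1,\dots,S'$ and are good. By induction they are then the queries of the true run. At each of them, all wells of index at least $2S'$ exceed $101r^2$. Every other well is bounded below by $-2S'+1$. Part 2 of Lemma 4.3 completes the proof. $\square$

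### 5.4 Lower Bounds

We can now prove the main result.

**Theorem 5.6.** There are absolute constants $c,C>0$ with the following property. Let $G$ be any connected graph with at least two vertices and maximum degree $m$. Let $L,\Gamma,\xi,\varepsilon>0$ and $n$ satisfy

$$C\sqrt T\le K\le T,\qquad n\ge CT^2\log(mT).$$

Consider any algorithm, deterministic or randomized, that makes at most

$$c\,mnKT=c\,\frac{mnL^2\Gamma\xi}{\varepsilon^4}$$

evaluations. Then there is an unconstrained problem satisfying A1–A2 on which, with probability greater than $1/3$, the value of its output exceeds that of every extended poll point by at least $c\Gamma$. In particular, the output is then not an extended poll point.

*Proof.* Rescaling $x$ and the function values preserves $T$, $K$ and Definition 2.1. We may therefore assume that $\varepsilon=\varepsilon_0$ and $L=L_0$. Use Layout I with

$$r^2=\Gamma/202,\qquad k=\lfloor\kappa\xi/202\rfloor,\qquad S=\lfloor\kappa r^2\rfloor,\qquad S'=\lfloor S/2\rfloor .$$

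The hypothesis $C\sqrt T\le K\le T$ implies $T\ge C^2$. For large $C$ it gives (4.2), $14k\le\xi$, $k\ge cK$ and $S'\ge cT$. The hypothesis on $n$ gives the one in Proposition 5.5, and A1–A2 hold by Lemma 4.3.

Count the output as one further evaluation, and fix the random choices of the algorithm. By Proposition 5.5, with probability greater than $1/3$ the output has value at least $-S+1$. By Proposition 5.4, every extended poll point has value below $-2S+1$. The difference is at least $S\ge c\Gamma$. Averaging over the random choices of the algorithm shows that some fixed problem has the stated property. $\square$

The next result shows that memory cannot remove the fourth power when there are many categories.

**Theorem 5.7.** There are absolute constants $c,C>0$ with the following property. Let $G=G_{p,S}$, so that $N=(p+1)S+1$, and suppose that

$$C\sqrt T\le K\le T,\qquad1\le S\le cT,\qquad n\ge CT^2\log(pT).$$

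An algorithm that returns a matched point with probability at least $2/3$ on every unconstrained problem satisfying A1–A2 needs at least $cnNK$ evaluations in the worst case.

*Proof.* Choose $r$ and $k$ as in the preceding proof, and use Layout II with $S'=S$. Every matched point has value below $-2S+1$, by Proposition 5.4. By Proposition 5.5 and averaging, more than $Spqk/16$ evaluations are needed, counting the output. Since $Sp\ge N/3$, the result follows. $\square$

**Remark 5.8.** Suppose that an evaluation also returns the gradient, or any other information determined by $f_v$ on an arbitrarily small neighborhood of $x$. Then Theorems 5.6 and 5.7 hold with the factor $n$ removed from the number of evaluations. To see this, take $q=1$ in Proposition 5.5. The single query of block $(w,j)$ is chosen before any answer depends on $u_{s,w,j}$, so part 4 of Lemma 4.1 is not needed. The rest of the proof is unchanged, because it establishes agreement near each query. With exact first derivatives, the factor $n$ also disappears from Theorem 5.1.

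### 5.5 Conclusions

Consider problems satisfying A1–A2, in the range $C\sqrt T\le K\le T$ and $n\ge CT^2\log(mT)$. For algorithms that succeed with probability at least $2/3$, we obtain the following hierarchy of costs.

- On every connected graph with $N\le mnK$, finding an extended poll point costs $\Theta(mnL^2\Gamma\xi/\varepsilon^4)$ evaluations. The cost is linear in the trigger and in the number of neighbors, and a deterministic algorithm attains it.
- The same cost is needed merely to come within $c\Gamma$ of the value of the worst extended poll point. No search step, surrogate, or reuse of earlier evaluations improves its order in the worst case.
- A matched point satisfying (5.1) costs $O(nNL\Gamma/\varepsilon^2)$ evaluations, in every dimension. This suffices for the first-order conditions of Corollary 5.2.
- On the graphs $G_{p,S}$ with $S\le cT$, the last bound is optimal when $\xi$ is a fixed fraction of $\Gamma$. If $S$ is also of order $T$, matched points cost as much as extended poll points.

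The lower bounds use a dimension that grows as $\varepsilon$ decreases, and they do not cover triggers smaller than order $\varepsilon\sqrt{\Gamma/L}$. The upper bounds use the constant $L$ and exact finite differences. The complexity in fixed dimension, and the cost for methods that only compare function values, are not determined here.
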